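\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,times,fullpage,hyperref}

\newcommand{\defined}{\vcentcolon =}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\top}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eq}[1]{\begin{align*}#1\end{align*}}
\newcommand{\eqn}[1]{\begin{align}#1\end{align}}
\renewcommand{\epsilon}{\varepsilon}
\def\subsubsect#1{\vspace{1ex plus 0.5ex minus 0.5ex}\noindent{\bf\boldmath{#1.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Redundancy of Bayes for Arbitrary Smooth Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

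\begin{document}

\maketitle

\begin{abstract}
Clarke and Barron found the redundancy of a Bayesian mixture for regular i.i.d.\ sources, and Lattimore and Hutter
extended the upper bound to dependent sources. Here the redundancy is determined up to $o(\ln n)$ for every class whose conditional
distributions are uniformly smooth in the parameter. No stationarity, ergodicity, identifiability or convexity is assumed, and there is no condition on the
information matrix. At almost every parameter the redundancy is $\frac12\ln\det(I+J_n)$, where $J_n$ is the Fisher information
accumulated along the observed sequence. No predictor does better outside a null set, and one predictor attains this bound on every sequence against every parameter.
With only $s$ bounded derivatives in dimension $d$, the worst error of the formula is $\frac d{2s}\ln n$ to first order, in both directions.
\end{abstract}

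\section{Introduction}

We return to the question studied by Clarke and Barron \cite{BC90} and by Lattimore and Hutter \cite{LH14}: how much is lost by
predicting or compressing with a Bayesian mixture $M$ when the data comes from an unknown member of a class
$\M=\set{P_\theta:\theta\in\Theta\subseteq\R^d}$? For regular i.i.d.\ classes the loss after $n$ observations is $\frac d2\ln n+O(1)$,
and by Rissanen's theorem \cite{Ris86} the leading term can be beaten only on a null set of parameters.
For dependent and non-stationary sources, \cite{LH14} gives an upper bound in terms of the mean Fisher information under an
equicontinuity condition. That paper leaves the other results of \cite{BC90}, which include the matching lower bound, for future work, and it points to reinforcement learning as an
important application.

The lower bound does not extend in that form. A learning agent decides from its observations which parts of the environment to explore, so the
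information it collects is random and may be far from its mean. The information may grow at different rates in different directions, and for hidden state models and
neural networks the parameter is not even identifiable. The posterior is then nothing like a Gaussian, and it is not clear that any
quantity built from first derivatives should determine the redundancy.

Our main contribution is a proof that one such quantity does. Let $J_n(\theta)$ be the sum of the conditional Fisher information matrices of the first
$n$ observations, evaluated along the observed sequence. If the conditional distributions are uniformly smooth in $\theta$, then for almost every $\theta$
\eqn{\label{eq:law}
\ln\frac{p^n_\theta(\omega_{1:n})}{m^n(\omega_{1:n})}=\frac12\ln\det\big(I+J_n(\theta)\big)+o(\ln n),
}
both almost surely and in expectation. The dependence on the past is arbitrary. We also prove both halves of Rissanen's theorem in this generality. The right-hand
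side of (\ref{eq:law}) is a lower bound for every predictor at almost every $\theta$, and it is an upper bound on the regret of a single predictor for
all sequences and all $\theta$.

Log-determinants of a random information matrix are known to appear when the log-likelihood is quadratic or nearly so. For linear regression see \cite{Wei92,Vov01,AW01}.
The closest earlier result is that of Ploberger and Phillips \cite{PP03}, who extended Rissanen's lower bound in this form to integrated and cointegrated time series.
Takeuchi and Barron \cite{TB24} obtained the minimax regret of regular classes, including dependent ones, and Feder, Urbanke and Fogel \cite{FUF25} related the
regret of over-parameterised models to the Fisher spectrum. These results rest on quadratic approximations of the log-likelihood. Watanabe's theory \cite{Wat09} dispenses with them, but
concerns repeated sampling from one analytic model. We know of no earlier result that obtains either inequality in (\ref{eq:law}) from smoothness alone.

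The difficult direction is the upper bound. The parameters that fit the data form a curved and possibly disconnected set, whose shape depends on the data and
hence on $\theta$. A source can exploit this. We exhibit an analytic class that reveals its parameter completely while its total Fisher information stays finite.
To show that such effects are of lower order we replace Laplace's method by the real algebraic geometry that Yomdin developed for smooth maps \cite{Yom83,Yom87}.

Section \ref{sec:not} fixes notation, Section \ref{sec:thm} states the results and Section \ref{sec:apps} applies them. Sections \ref{sec:upper} and \ref{sec:lower}
contain the proofs. Section \ref{sec:sharp} shows that the assumptions are needed and Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}

For a vector $x$ we write $|x|$ for the Euclidean norm and $|x|_A^2\defined x^\T Ax$. Symmetric matrices are ordered by $A\le B$ if $B-A$ is positive semi-definite.
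Multi-indices are denoted by $\alpha$, with the usual meanings of $|\alpha|$, $\alpha!$, $y^\alpha$ and $\partial^\alpha$. The derivative matrix of a map $\Psi$ is $\Psi'$ and
$\Jac\Psi\defined\det(\Psi'^\T\Psi')^{1/2}$. The letter $c$ denotes positive constants that depend only on $d$ and may change from one occurrence to the next.

\subsubsect{Sources and predictors}
Let $(\Omega,\mathcal F,\nu)$ be a $\sigma$-finite measure space and $\|\cdot\|$ the norm of $L^2(\nu)$. For $\omega\in\Omega^\infty$ let
$\omega_{1:n}\defined\omega_1\cdots\omega_n$ and $\omega_{<t}\defined\omega_{1:t-1}$. We take $\Theta=[0,1]^d$, and ``almost every $\theta$'' refers to Lebesgue measure.
The source $P_\theta$ is given by jointly measurable conditional densities $p_\theta(a|\omega_{<t})$. Its density on $\Omega^n$ is
$p_\theta^n\defined\prod_{t\le n}p_\theta(\omega_t|\omega_{<t})$ and its expectation is $\E_\theta$.

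A \emph{predictor} is a probability measure $Q$ on $\Omega^\infty$ with densities $q^n$ on $\Omega^n$. Its conditional density at time $t$ is $q_t$, chosen arbitrarily where it is undefined.
For a prior density $w$ the Bayes mixture $M$ is the predictor with $m^n\defined\int_\Theta w(\theta)p^n_\theta\,d\theta$. The redundancy is
$\ln(p_\theta^n/m^n)$ and its expectation is the relative entropy $D_n\defined D(P^n_\theta\Vert M^n)$.

\subsubsect{Smoothness}
Put $u_t(\theta,a)\defined\sqrt{p_\theta(a|\omega_{<t})}$, suppressing the history, and regard $u_t(\theta)$ as a unit vector in $L^2(\nu)$.
An integer $s>d/2$ is \emph{admissible} if, for all $t$ and all histories, $u_t(\cdot,a)$ is $s$ times continuously differentiable for every $a$ and
\eq{
\ell_{t,s}\defined\max_{1\le|\alpha|\le s}\ \sup_{\theta\in\Theta}\|\partial^\alpha u_t(\theta)\|^2<\infty .
}
Time is measured by $L_{n,s}\defined16+\sum_{t\le n}\ell_{t,s}$, which is $O(n)$ when the derivatives are uniformly bounded.
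We call $\M$ \emph{smooth} if every $s>d/2$ is admissible and there are constants $b$ and $C_s$ with $L_{n,s}\le C_sn^b$ for all $n$, $s$ and $\omega$.
A smooth class is \emph{analytic} if there is a constant $B$ such that $\|\partial^\alpha u_t(\theta)\|\le B^{|\alpha|}\alpha!$ always holds.

\subsubsect{Information}
The accumulated Fisher information and its log-determinant are
\eq{
J_n(\theta)\defined4\sum_{t=1}^n\int_\Omega\nabla u_t(\theta,a)\nabla u_t(\theta,a)^\T d\nu(a),
\qquad G_n(\theta)\defined\frac12\ln\det\big(I+J_n(\theta)\big).
}
The $t$th term of $J_n$ is the Fisher information of $p_\theta(\cdot|\omega_{<t})$. Both $J_n$ and $L_{n,s}$ are functions of $\omega_{<n}$.
Under the usual regularity conditions the mean information of \cite{LH14} is $\bar J_n=\frac1n\E_\theta J_n$. Lower order errors are expressed through
\eq{
\Delta_s(L)\defined\sqrt{s^d\,\ln L\,\ln(s\ln L)}.
}

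\section{Main Theorems}\label{sec:thm}

The first theorem assumes nothing beyond the existence of an admissible $s$. In particular the prior need not be continuous.

\begin{theorem}\label{thm:main}
For almost every $\theta$ with $w(\theta)>0$ there is a random variable $Y\ge0$ with $\E_\theta Y<\infty$ such that $P_\theta$-almost surely, for all $n$ and all admissible $s$,
\eq{
\left|\ln\frac{p^n_\theta}{m^n}-G_n(\theta)\right|\le\frac d{2s}\ln L_{n,s}+c\,\Delta_s(L_{n,s})+Y .
}
\end{theorem}

For a smooth class $s$ can be taken arbitrarily large. For an analytic class $\ln L_{n,s}\le\ln n+O(s\ln(2s))$ and we take $s=\lceil(\ln n)^{1/(d+2)}\rceil$. This gives the following.

\begin{corollary}\label{cor:main}
If $\M$ is smooth, then for almost every $\theta$ with $w(\theta)>0$
\eq{
\ln\frac{p^n_\theta}{m^n}=G_n(\theta)+o(\ln n)\quad P_\theta\text{-almost surely},\qquad\text{and}\qquad D_n=\E_\theta G_n(\theta)+o(\ln n).
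}
If $\M$ is analytic, then both errors are $O\big((\ln n)^{\frac{d+1}{d+2}}\sqrt{\ln\ln n}\big)$.
\end{corollary}

So a direction in which the information has grown to $n^a$ costs $\frac a2\ln n$, and an unexplored direction costs nothing to first order.
The usual explanation is that the posterior occupies an ellipsoid of volume $e^{-G_n}$, but here there may be no such ellipsoid.
A better explanation is that $e^{G_n}$ is the area element of the surface $\theta\mapsto(\theta,2u_1(\theta),\ldots,2u_n(\theta))$.
The data locates the true point of this surface to within distance about $\sqrt{\ln n}$. If the part of the surface within that distance has area $n^{o(1)}$, then the
posterior density should be $e^{G_n}n^{o(1)}$. This fails if the surface has many sheets there, or if it is pinched into a thin tube. Smoothness limits both effects, because on cubes of side $L_{n,s}^{-1/(2s)}$
the surface is close to an algebraic one. The term $\frac d{2s}\ln L_{n,s}$ is the cost of naming a cube. It has the same origin as the factor $d/s$ in Yomdin's bound on
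volume growth \cite{Yom87}.

Theorem \ref{thm:main} is deduced from the next two results, which concern general predictors. The first makes no assumption about how the data is generated.

\begin{theorem}\label{thm:upper}
There is a predictor $Q$ such that for all $n$, all $\omega_{1:n}$, all $\theta\in\Theta$ and all admissible $s$,
\eq{
\ln\frac{p^n_\theta(\omega_{1:n})}{q^n(\omega_{1:n})}\le\frac12\ln\det\big(L_{n,s}^{1/s}I+J_n(\theta)\big)+c\,\Delta_s(L_{n,s}).
}
If $\M$ is smooth, then the left-hand side is at most $G_n(\theta)+o(\ln n)$, uniformly in $\omega$ and $\theta$.
\end{theorem}

The left-hand side is read as $-\infty$ when $p_\theta^n=0$. Note that the information is evaluated only at the comparator $\theta$, which the predictor does not know.

\begin{theorem}\label{thm:lower}
For every predictor $Q$ there is a function $Y(\theta,\omega)\ge0$ with $\int_\Theta\E_\theta Y\,d\theta\le c$ such that $P_\theta$-almost surely, for all $n$ and all admissible $s$,
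\eq{
\ln\frac{p^n_\theta}{q^n}\ge\frac12\ln\det\big(I+L_{n,s}^{-1/s}J_n(\theta)\big)-c\ln(s\ln L_{n,s})-Y.
}
If $\M$ is smooth, then for almost every $\theta$ the left-hand side is almost surely at least $G_n(\theta)-o(\ln n)$.
\end{theorem}

Rissanen's lower bound assumes that $\theta$ can be estimated at rate $n^{-1/2}$, whereas Theorem \ref{thm:lower} needs no estimator.
In fact the argument also limits what estimators can do. The Cram\'er--Rao and van Trees inequalities \cite{GL95} involve the expected information, which rare histories can inflate.
Up to a factor $n^{o(1)}$ in the error, the realised information is also a limit.

\begin{theorem}\label{thm:cr}
Let $\M$ be smooth, $v\in\R^d$ a unit vector and $\epsilon>0$. For any real statistics $T_n=T_n(\omega_{1:n})$,
\eq{
\int_\Theta P_\theta\Big(|T_n-v^\T\theta|\le n^{-\epsilon}\,|v|_{(I+J_n(\theta))^{-1}}\Big)d\theta\le n^{-\epsilon+o(1)}.
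}
\end{theorem}

Finally, the constant $\frac d{2s}$ in Theorem \ref{thm:main} is optimal in both directions. Hence no finite number of derivatives suffices for (\ref{eq:law}).
Even for analytic classes the error can be a power of $\ln n$, so in this generality $G_n$ cannot be the start of an expansion with a constant term.

\begin{theorem}\label{thm:sharp}
Let $w$ be uniform. There exist classes with the following properties, where the statements about $J_n$ and the limits hold $P_\theta$-almost surely for almost every $\theta$.
\begin{enumerate}[(a)]
\item For any $d$ and $s>d/2$, a class with $L_{n,s}=O(n)$ such that $J_n(\theta)$ is bounded and
$\limsup_n\frac1{\ln n}\ln\frac{p^n_\theta}{m^n}=\frac d{2s}$.
\item For any $d$ and $s>d/2$, a class with $L_{n,s}=O(n)$ such that
$\limsup_n\frac1{\ln n}\big(G_n(\theta)-\ln\frac{p^n_\theta}{m^n}\big)=\frac d{2s}$.
\item An analytic class with $d=1$ such that $J_n(\theta)$ is bounded and $\limsup_n(\ln n)^{-1/5}\ln\frac{p^n_\theta}{m^n}>0$.
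\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:apps}

To apply the theorems one only has to bound derivatives of the one-step predictions. Several of our examples are \emph{Gaussian regressions}, in which
$\omega_t$ is normal with variance one and a mean $\psi_t(\theta)$ that may depend on $\omega_{<t}$. Then
$J_n=\sum_{t\le n}\nabla\psi_t\nabla\psi_t^\T$. Let $|\psi_t|_s$ be the largest absolute value on $\Theta$ of a derivative of $\psi_t$ of order between $1$ and $s$. By the chain rule,
$\ell_{t,s}\le C_s(|\psi_t|_s^2+|\psi_t|_s^{2s})$.

\subsubsect{The mean information}
Let the first observation select a coordinate $i\in\set{1,\ldots,d}$ uniformly at random, and let $\psi_t(\theta)=\theta_i$ afterwards.
Then $\bar J_n\to I/d$, and Theorem 1 of \cite{LH14} applies and gives $D_n\le\frac d2\ln n+O(1)$. But $G_n=\frac12\ln n$, so $D_n\sim\frac12\ln n$.
Moving the expectation inside the determinant therefore changes the leading term, here by a factor of $d$.

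\subsubsect{Reinforcement learning}
Consider an environment with finitely many hidden states, actions and percepts, and a fixed positive initial distribution.
Let $A_\theta(j,o|i,a)$ be the probability of moving from state $i$ to state $j$ and emitting percept $o$ under action $a$.
Assume it is positive and infinitely differentiable on $\Theta$. Actions are chosen by an arbitrary policy $\pi$ that does not know $\theta$, and $\omega_t=(a_t,o_t)$.

This class is smooth, by the standard argument for exponential forgetting (compare \cite{LM00}). Let $\mu_t(\theta)$ be the vector of log-probabilities of the hidden state given $\omega_{1:t}$.
We take it modulo constant vectors, with the norm $\max_i\mu_i-\min_i\mu_i$. Then $\mu_t=F_{\omega_t}(\theta,\mu_{t-1})$, where
\eq{
F_{(a,o)}(\theta,\mu)_j\defined\ln\sum_ie^{\mu_i}A_\theta(j,o|i,a).
}
By positivity the range of $F$ is bounded. On bounded sets $\partial F/\partial\mu$ is a stochastic matrix with entries bounded away from zero, so it contracts the norm by a fixed factor.
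By the chain rule $\partial^\alpha\mu_t$ equals $(\partial F/\partial\mu)\,\partial^\alpha\mu_{t-1}$ plus a polynomial with bounded coefficients in the lower order derivatives of $\mu_{t-1}$.
Induction on $|\alpha|$ shows that $\partial^\alpha\mu_t$ is bounded over all times and histories. Since $u_t$ is $\sqrt{\pi(a|\omega_{<t})}$ times a smooth function of
$(\theta,\mu_{t-1})$, we have $L_{n,s}\le C_sn$ with $C_s$ independent of $\pi$.

So Corollary \ref{cor:main} gives the cumulative prediction loss of a Bayesian agent under every policy, whether or not the policy explores or the environment can be identified.

\subsubsect{Discriminative learning}
Let $\psi(\theta,x)$ be infinitely differentiable, for example a neural network with smooth activations, and let the inputs $x_t$ lie in a compact set.
A binary label equals $1$ with probability $\sigma(\psi(\theta,x_t))$, where $\sigma$ is the logistic function.
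At time $t$ the predictor constructed for Theorem \ref{thm:upper} uses only $\omega_{<t}$ and $u_1,\ldots,u_t$, so it does not need future inputs.
For all sequences of inputs and labels its logarithmic regret against every $\theta$ is at most
\eq{
\frac12\ln\det\Big(I+\sum_{t=1}^n\sigma'(\psi(\theta,x_t))\,\nabla\psi(\theta,x_t)\nabla\psi(\theta,x_t)^\T\Big)+o(\ln n).
}
This is the form of the classical bound for linear regression \cite{Vov01,AW01}, with the gradients at the comparator as features. To first order, non-convexity costs nothing.

\subsubsect{Growing regressors}
In a Gaussian regression replace $\omega_t$ by $k_t=1+\lceil|\psi_t|_s^2\rceil$ conditionally independent observations with mean $\psi_t/\sqrt{k_t}$ and variance one.
Their sum divided by $\sqrt{k_t}$ is sufficient and has the law of $\omega_t$. Hence the redundancy and the information are unchanged, while the $k_t$ steps together add at most $2C_s|\psi_t|_s^2$ to $L_{n,s}$.
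By Theorem \ref{thm:main} the almost sure expansion (\ref{eq:law}) holds whenever, for some $b$ and all $s$, $|\psi_t|_s=O(t^b)$ almost surely.
This covers autoregressions with unit roots and polynomial trends, as in \cite{PP03}, with coefficients that are arbitrary smooth functions of $\theta$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The predictor describes $\theta$ in stages, each time to slightly more accuracy than the data can resolve. The key lemma says that the cost of a stage is the logarithm of a ratio
of two area elements, so that the costs telescope. Let
\eq{
\Phi(y)\defined(y^\alpha)_{1\le|\alpha|\le s}\in\R^N,\qquad s\le N\le(2s)^d .
}
On $[0,1]^d$ we have $I\le\Phi'^\T\Phi'\le(2s)^cI$. For a positive definite $V\in\R^{N\times N}$ define
\eq{
\dist_V(y,z)\defined|\Phi(y)-\Phi(z)|_V,\qquad\rho_V(y)\defined\det\big(\Phi'(y)^\T V\Phi'(y)\big)^{1/2}.
}

\begin{lemma}\label{lem:key}
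Let $U\le V$ be positive definite, $z\in[0,1]^d$ and $\gamma\ge1$, and let
\eq{
S\defined\set{y\in[0,1]^d:\dist_U(y,z)\le1\text{ and }\rho_V(y)\le\gamma\rho_U(y)}.
}
There is a non-empty set $\mathcal Z(U,V,z,\gamma)\subseteq[0,1]^d$ of at most $(2s)^c\gamma$ points such that every $y\in S$ has $\dist_V(y,z')\le1$ for some $z'$ in this set.
\end{lemma}

The lemma is a relative version of Yomdin's quantitative Sard theorem for polynomials \cite{Yom83}, and the second step of the proof is the counting argument of Vitushkin and Ivanov
(see \cite{YC04}). What matters here is that the constant does not depend on $U$ or $V$, however badly they are conditioned. Simple sets and maps are defined in the Appendix.

\begin{proof}
Put $F\defined V^{1/2}\Phi$ and $\Gamma\defined U^{1/2}\Phi$. The set $S$ is compact and simple, and we may assume it is non-empty. For $K\subseteq\set{1,\ldots,N}$ let $\pi_K$ be the projection onto the
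coordinates in $K$ and let $S_K\defined\pi_KF(S)\subseteq\R^{|K|}$.

\emph{Step 1: the projections are small.} If $|K|>d$, then $S_K$ is a null set. Suppose $1\le|K|=i\le d$. For $x\in S_K$ let $\sigma(x)$ be the lexicographically
smallest $y\in S$ with $\pi_KF(y)=x$. The maps $\sigma$ and $\Gamma\circ\sigma$ are simple. For positive definite $A\le B$ in $\R^{d\times d}$ and any $X\in\R^{d\times i}$,
\eq{
\det(X^\T BX)\le\frac{\det B}{\det A}\det(X^\T AX).
}
Indeed we may assume $A=I$, and then the product of the $i$ largest eigenvalues of $B$ is at most $\det B$.
Apply this at the point $\sigma(x)\in S$ with $A=\Gamma'^\T\Gamma'$, $B=F'^\T F'$ and $X=\sigma'(x)$. Since $\pi_K\circ F\circ\sigma$ is the identity, almost everywhere on $S_K$
\eq{
1\le\Jac(F\circ\sigma)\le\gamma\Jac(\Gamma\circ\sigma).
}
The image of $\Gamma\circ\sigma$ lies in the unit ball about $\Gamma(z)$. Integrating and using Lemma \ref{lem:area} gives $\vol(S_K)\le(2s)^c\gamma$.

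\emph{Step 2: counting.} Tile $\R^N$ by a grid of closed cubes of side $N^{-1/2}$, shifted uniformly at random. Call a face of the grid, of any dimension from $0$ to $N$, \emph{minimal} if it meets $F(S)$ and its relative
boundary does not. Every cube that meets $F(S)$ has a minimal face, namely any face of least dimension meeting $F(S)$. For each minimal face choose one point of $S$ that $F$ maps into it.
The cubes have diameter one, so these points have the required covering property.

The affine hull of a minimal face is $\pi_K^{-1}(x)$ for some $K$ and some grid point $x\in S_K$. Almost surely only $|K|\le d$ occurs.
The intersection of $F(S)$ with the face is open and closed in $F(S)\cap\pi_K^{-1}(x)$. So distinct minimal faces with this hull contain distinct connected components of that set.
The set is the image under $F$ of the simple set $\set{y\in S:\pi_KF(y)=x}$, and so has at most $(2s)^c$ components by Lemma \ref{lem:cad}.
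The expected number of grid points in $S_K$ is $N^{|K|/2}\vol(S_K)$, to be read as $1$ for $K=\emptyset$. The expected number of minimal faces is therefore at most
\eq{
(2s)^c\sum_{|K|\le d}N^{|K|/2}\vol(S_K)\le(2s)^c\gamma,
}
and some shift does at least as well.
\end{proof}

We next reduce to polynomials. This reduction and the division into epochs are used again in Section \ref{sec:lower}.

\subsubsect{Localisation}
Fix an admissible $s$ and a power of two $L\ge16$, and put
\eq{
\kappa\defined\ln(s\ln L)\ge1,\qquad\delta\defined1/\lceil L^{1/(2s)}\rceil .
}
Note that $2s\le e^\kappa$. Call a time $n$ \emph{live} if $L_{n,s}\le L$. Divide $\Theta$ into $\delta^{-d}$ cubes of side $\delta$, fix one of them, and write its points as
$\theta=\theta_0+\delta y$ with $y\in[0,1]^d$. Taylor expansion to order $s$ gives
\eq{
u_t(\theta,a)=u_t(\theta_0,a)+\ip{\Phi(y),f_t(a)}+r_t(y,a),\qquad f_t(a)_\alpha\defined\delta^{|\alpha|}\partial^\alpha u_t(\theta_0,a)/\alpha! .
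}
The derivatives of $r_t$ in $y$ of order $s$ have $L^2(\nu)$ norm at most $2\delta^s\ell_{t,s}^{1/2}$, and those of lower order vanish at $y=0$.
By the integral form of the remainder and Minkowski's inequality, $\|\partial^\alpha r_t(y)\|\le2e^d\delta^s\ell_{t,s}^{1/2}$ for $0\le|\alpha|\le s$. Since $\delta^{2s}L\le1$, for live $n$
\eqn{\label{eq:rem}
\sum_{t\le n}\|\partial^\alpha r_t(y)\|^2\le c\qquad(0\le|\alpha|\le s).
}
Define $V_n\defined I+\sum_{t\le n}\int f_tf_t^\T d\nu$. This matrix is increasing in $n$, is a function of $\omega_{<n}$, and does not depend on $y$. For live $n$ it satisfies $I\le V_n\le e^dL\,I$.
We have $\delta\nabla u_t=\Phi'^\T f_t+\nabla r_t$. Together with (\ref{eq:rem}) and the inequality $\|g+h\|^2\le2\|g\|^2+2\|h\|^2$, this shows that for live $n$
\eqn{\label{eq:metric}
(2s)^{-c}\big(I+\delta^2J_n(\theta)\big)\le\Phi'(y)^\T V_n\Phi'(y)\le(2s)^c\big(I+\delta^2J_n(\theta)\big).
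}
Consequently
\eqn{\label{eq:rho}
\Big|\ln\rho_{V_n}(y)-\frac12\ln\det\big(I+\delta^2J_n(\theta)\big)\Big|\le c\kappa\qquad\text{and}\qquad0\le\ln\rho_{V_n}(y)\le e^{c\kappa}.
}
In the same way, for a second point $\tilde\theta=\theta_0+\delta\tilde y$,
\eqn{\label{eq:dist}
\dist_{V_n}(y,\tilde y)^2\le N+c+2\sum_{t\le n}\|u_t(\theta)-u_t(\tilde\theta)\|^2 .
}

\subsubsect{Epochs}
Given a ratio $\Lambda\ge2$ we divide the live times into epochs by the determinant rule of \cite{APS11}. The first epoch starts at $\tau_1=1$.
Put $W_j\defined V_{\tau_j}$, and let epoch $j+1$ start at the first live time $\tau_{j+1}$ with $\det V_{\tau_{j+1}}>\Lambda\det W_j$.
There are at most $1+cN\ln L/\ln\Lambda$ epochs. For $t$ in epoch $j$ the eigenvalues of $W_j^{-1}V_t$ are at least $1$ and have product at most $\Lambda$. Hence
\eqn{\label{eq:epoch}
W_j\le V_t\le\Lambda W_j\qquad\text{and}\qquad\tr(W_j^{-1}V_t)\le N+\Lambda .
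}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $s$, $L$ and a cube as above, and let $\ln\Lambda\defined\sqrt{N\kappa\ln L}$. Then $\Lambda\ge\max\set{2,N}$ and $\kappa\le\ln\Lambda\le c\,\Delta_s(L)$.

\emph{The predictor.} Let $U_0\defined I/N$. For $j\ge1$ let $U_j$ be the first rational symmetric matrix, in a fixed enumeration, with
\eq{
\Lambda W_j+jI\le U_j\le\Lambda W_j+(j+1)I .
}
Then $U_0\le U_1\le\cdots$. Let $z_0\defined0$. At the start of epoch $j$ draw an integer $k_j\ge0$ with probability $\frac1{(k_j+1)(k_j+2)}$, and then draw $z_j$ uniformly from
$\mathcal Z(U_{j-1},U_j,z_{j-1},e^{k_j})$. Because the $U_j$ are rational, only countably many of these sets are ever used, and the construction is measurable.

Let $\mathcal S$ be the $L^2$ Sobolev space of order $\lfloor d/2\rfloor+1\le s$ on the unit cube. By the Sobolev embedding theorem there are $\varphi_y\in\mathcal S$ of norm at most $c$ with
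$\ip{\varphi_y,r}=r(y)$ for all $r\in\mathcal S$. Throughout epoch $j$ predict with the random densities of Lemma \ref{lem:gauss}, using a fresh Gaussian sequence and
\eq{
\mathcal H\defined\R^N\oplus\mathcal S,\qquad v_t\defined u_t(\theta_0+\delta z_j),\qquad g_t(a)\defined\big(U_j^{-1/2}f_t(a),\ r_t(\cdot,a)\big).
}
At times that are not live predict with $P_{\theta_0}$. Every prediction at time $t$ depends only on $\omega_{<t}$ and the random draws. Averaging the product of the predictions over the draws therefore gives
the densities $\tilde q^n$ of a predictor.

\emph{The cost of the centres.} Fix $\omega_{1:n}$ with $n$ live and a point $\theta=\theta_0+\delta y$ of the cube. Let $n$ lie in epoch $j^*$. The bound on the number of epochs gives $j^*\kappa\le c\ln\Lambda$.
Consider the draws
\eq{
k_j=\left\lceil\ln\frac{\rho_{U_j}(y)}{\rho_{U_{j-1}}(y)}\right\rceil\qquad(1\le j\le j^*).
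}
We have $\dist_{U_0}(y,z_0)\le1$. By Lemma \ref{lem:key} and induction there are choices of $z_1,\ldots,z_{j^*}$ with $\dist_{U_j}(y,z_j)\le1$ for every $j$.
Since $U_{j^*}\le(\Lambda+j^*+1)V_n$ and $\rho_{U_0}\ge N^{-d/2}$,
\eq{
\sum_{j\le j^*}k_j\le j^*+\ln\frac{\rho_{U_{j^*}}(y)}{\rho_{U_0}(y)}\le\ln\rho_{V_n}(y)+c\ln\Lambda .
}
In particular $k_j\le e^{c\kappa}$ by (\ref{eq:rho}). So, given the earlier draws, the pair $(k_j,z_j)$ is drawn with probability at least $e^{-k_j-c\kappa}$. All $j^*$ pairs are drawn with probability at least
$\Lambda^{-c}/\rho_{V_n}(y)$.

\emph{The cost of prediction.} Condition on these draws. In epoch $j$ we have $u_t(\theta)=v_t+\ip{h,g_t}$, where
\eq{
h\defined\big(U_j^{1/2}(\Phi(y)-\Phi(z_j)),\ \varphi_y-\varphi_{z_j}\big)
}
satisfies $|h|^2\le c$. Let $t'$ be the last time of the epoch that does not exceed $n$. By (\ref{eq:rem}) and (\ref{eq:epoch}),
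\eq{
\sum_{t=\tau_j}^{t'}\|g_t\|^2\le\tr(U_j^{-1}V_{t'})+c\le\frac{N+\Lambda}\Lambda+c\le c .
}
By Lemma \ref{lem:gauss} each epoch loses a factor of at most $e^c$ against $P_\theta$. The Gaussian sequences of different epochs are independent, so these factors multiply. Using (\ref{eq:rho}),
\eq{
\ln\frac{p^n_\theta}{\tilde q^n}\le\ln\rho_{V_n}(y)+c\ln\Lambda+cj^*\le\frac12\ln\det\big(I+\delta^2J_n(\theta)\big)+c\,\Delta_s(L).
}

\emph{Mixing.} Let $Q$ mix these predictors with weight proportional to $s^{-2}$ for admissible $s$, weight proportional to $(\ln L)^{-2}$ for $L\in\set{16,32,\ldots}$, and weight $\delta^d$ for each cube.
This adds at most $d\ln(1/\delta)+c\kappa$ to the bound, which becomes $\frac12\ln\det(\delta^{-2}I+J_n(\theta))+c\,\Delta_s(L)$.
Given $n$, $\omega$ and $s$, use the least power of two $L\ge L_{n,s}$. Then
\eqn{\label{eq:delta}
L\le2L_{n,s}\qquad\text{and}\qquad L_{n,s}^{1/s}\le\delta^{-2}\le8L_{n,s}^{1/s},
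}
which gives the first claim. For a smooth class the bound exceeds $G_n(\theta)$ by at most $(\frac{bd}{2s}+o(1))\ln n$, and $s$ is arbitrary.
\end{proof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:cr}}\label{sec:lower}

For the lower bound we use the predictor itself in place of Rissanen's estimator. A good predictor is close to the truth in Hellinger distance, and so confines $\theta$ to a set of small area.
For a predictor $Q$ define
\eq{
R_n\defined\ln\frac{p^n_\theta}{q^n},\qquad H_n\defined\sum_{t\le n}\|u_t(\theta)-\sqrt{q_t}\|^2 .
}
Under $P_\theta$ the process $e^{-R_n}$ is a non-negative supermartingale started at $1$. So is $e^{(H_n-R_n)/2}$, a well-known fact (see \cite{HM07}) that follows from
\eq{
\E_\theta\left[\frac{\sqrt{q_t(\omega_t)}}{u_t(\theta,\omega_t)}\,\Big|\,\omega_{<t}\right]=1-\frac12\|u_t(\theta)-\sqrt{q_t}\|^2 .
}
By Ville's maximal inequality, for $x\ge0$
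\eqn{\label{eq:hell}
P_\theta(\exists n:H_n>R_n+2x)\le e^{-x}.
}
Now fix $s$, $L$ and a cube. If two points $y,\tilde y$ of the cube both have $H_n\le\eta$ on the same $\omega_{1:n}$, with $n$ live, then (\ref{eq:dist}) and the triangle inequality give
\eqn{\label{eq:diam}
\dist_{V_n}(y,\tilde y)^2\le N+c+8\eta .
}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Form the epochs with $\Lambda=2$. There are at most $e^{c\kappa}$ of them, and their starting times are stopping times that do not depend on $y$.
Fix $x\ge0$ and let $E_j$ be the event that epoch $j$ exists and
\eq{
R_{\tau_j}<\ln\rho_{W_j}(y)-x\qquad\text{and}\qquad H_{\tau_j}\le R_{\tau_j}+2x .
}
For $\omega_{1:n}$ with $\tau_j=n$ let $S(\omega_{1:n})$ be the set of $y$ for which $E_j$ occurs. On this set $H_n\le e^{c\kappa}+x$ by (\ref{eq:rho}).
By (\ref{eq:diam}) the set lies in a $\dist_{V_n}$-ball of radius $e^{c\kappa}\sqrt{1+x}$. Lemma \ref{lem:area}, applied to $V_n^{1/2}\Phi$ on that ball, gives
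\eq{
\int_{S(\omega_{1:n})}\rho_{V_n}(y)\,dy\le e^{c\kappa}(1+x)^{d/2}.
}
Therefore
\eq{
\int_{[0,1]^d}P_\theta(E_j)\,dy
&\stackrel{(a)}=\sum_n\int_{\set{\tau_j=n}}\int_{S(\omega_{1:n})}p^n_\theta\,dy\,d\nu^n\\
&\stackrel{(b)}\le e^{-x}\sum_n\int_{\set{\tau_j=n}}q^n\int_{S(\omega_{1:n})}\rho_{V_n}(y)\,dy\,d\nu^n
\stackrel{(c)}\le e^{c\kappa-x}(1+x)^{d/2}.
}
Here (a) is Fubini's theorem, (b) is the first inequality defining $E_j$, and (c) uses the previous display and $\sum_nQ(\tau_j=n)\le1$.

By Ville's inequality from time $\tau_j$, the probability that $R_n<R_{\tau_j}-x$ for some $n\ge\tau_j$ is at most $e^{-x}$.
Suppose this happens for no $j$, that no $E_j$ occurs, and that the event in (\ref{eq:hell}) does not occur.
Then for $n$ in epoch $j$ we have $R_n\ge\ln\rho_{W_j}(y)-2x$. So by (\ref{eq:epoch}) and (\ref{eq:rho}),
\eqn{\label{eq:low}
R_n\ge\frac12\ln\det\big(I+\delta^2J_n(\theta)\big)-c\kappa-2x\qquad\text{for all live }n.
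}
Take a union bound over the epochs and average over the cubes. For some $c_1$ depending only on $d$,
\eq{
\int_\Theta P_\theta\big(\text{(\ref{eq:low}) fails}\big)\,d\theta\le e^{c_1\kappa-x/2}.
}
With $x=2(c_1+2)\kappa+x_0$ and $x_0\ge0$ the right-hand side is $e^{-x_0/2}(s\ln L)^{-2}$. Its sum over all $s$ and $L$ is at most $ce^{-x_0/2}$.
Let $Y$ be the least non-negative number for which the inequality of the theorem holds for all $n$ and $s$.
Choose $L$ as in (\ref{eq:delta}) and take the constant in the theorem large enough. Then $\int_\Theta P_\theta(Y>2x_0)\,d\theta\le ce^{-x_0/2}$, and integrating over $x_0$ proves the first claim.
The second follows by taking $s$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The log-determinant terms in Theorems \ref{thm:upper} and \ref{thm:lower} each differ from $G_n(\theta)$ by at most $\frac d{2s}\ln L_{n,s}$.
So the lower bound on the redundancy is Theorem \ref{thm:lower} with $Q=M$. For the upper bound we use Dawid's observation \cite{Daw84} that no predictor beats $M$ by an unbounded amount on a set of positive prior probability.
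Let $Q$ be the predictor of Theorem \ref{thm:upper} and $Y'\defined\sup_{n\ge0}\ln(q^n/m^n)\ge0$. Under $M$ the ratio $q^n/m^n$ is a non-negative supermartingale, so $M(Y'>x)\le e^{-x}$ and
\eq{
\int_\Theta w(\theta)\,\E_\theta Y'\,d\theta\le1 .
}
Hence $\E_\theta Y'<\infty$ for almost every $\theta$ with $w(\theta)>0$. Finally $\ln(p^n_\theta/m^n)\le\ln(p^n_\theta/q^n)+Y'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cr}]
Fix $s$, on which the implied constants may depend. Let $L$ be the least power of two with $L\ge C_sn^b$, so that $n$ is always live, and fix a cube.
Let $Q$ be the predictor of Theorem \ref{thm:upper}. That theorem and (\ref{eq:rho}) give
\eqn{\label{eq:pq}
p^n_\theta\le n^{o(1)}\delta^{-d}\rho_{V_n}(y)\,q^n ,
}
and in particular $R_n\le O(\ln n)$. By (\ref{eq:hell}) there is a constant $C$ with $P_\theta(H_n>C\ln n)\le n^{-\epsilon}$ for all $\theta$ and $n\ge2$.

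The number $\sigma\defined|v|_{(I+J_n(\theta))^{-1}}$ lies in $[(cL)^{-1/2},1]$, so $\lambda/2<\sigma\le\lambda$ for one of $O(\ln n)$ powers of two $\lambda$.
Fix $\lambda$ and $\omega_{1:n}$, and let $S$ be the set of $y$ such that
\eq{
H_n\le C\ln n,\qquad\lambda/2<\sigma\le\lambda,\qquad|T_n-v^\T\theta|\le n^{-\epsilon}\lambda .
}
Let $\tilde v\in\R^N$ satisfy $\tilde v^\T\Phi(y)=v^\T y$ identically, and put $V\defined V_n+(\delta n^\epsilon/\lambda)^2\tilde v\tilde v^\T$.
The new term adds at most $4$ to squared distances within $S$. So by (\ref{eq:diam}) the $\dist_V$-diameter of $S$ is $O(\sqrt{\ln n})$, and Lemma \ref{lem:area} gives $\int_S\rho_V\,dy\le n^{o(1)}$.
By the matrix determinant lemma and (\ref{eq:metric}), on $S$
\eq{
\frac{\rho_V(y)^2}{\rho_{V_n}(y)^2}=1+\Big(\frac{\delta n^\epsilon}\lambda\Big)^2|v|^2_{(\Phi'^\T V_n\Phi')^{-1}}\ge(2s)^{-c}\delta^2n^{2\epsilon}.
}
With (\ref{eq:pq}) this yields $\int_Sp^n_\theta\,dy\le\delta^{-d-1}n^{-\epsilon+o(1)}q^n$. Integrate over $\omega_{1:n}$, sum over $\lambda$ and average over the cubes.
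The quantity in the theorem is then at most $n^{-\epsilon}+\delta^{-d-1}n^{-\epsilon+o(1)}$. Since $\delta^{-1}=O(n^{b/(2s)})$ and $s$ is arbitrary, the result follows.
\end{proof}

\section{Weakening the Assumptions}\label{sec:sharp}

The exceptional sets of parameters cannot be removed. In Theorem \ref{thm:lower} the predictor may equal one of the sources. For Theorem \ref{thm:main} consider the Gaussian regression $\psi_t(\theta)=\theta^2$ with uniform prior.
At $\theta=0$ we have $G_n=0$, while $D_n\sim\frac14\ln n$, as in singular learning theory \cite{Wat09}. At such a point the predictor of Theorem \ref{thm:upper} is better than Bayes to first order.

It remains to show that smoothness is needed. The three examples are a staircase, a rapid oscillation and a binary search.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Each example is a Gaussian regression built from blocks, the $k$th of which ends at time $n_k$. Below, ``eventually'' means for all large $k$, almost surely, for almost every $\theta$, and is always justified by the Borel--Cantelli lemma.
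Suppose $B_k\subseteq\Theta$ is a box of volume $\beta_k$ determined by $\omega_{1:n_k}$. By Fubini's theorem
$\int_\Theta P_\theta\big(\theta\in B_k,\ p^{n_k}_\theta\le m^{n_k}/(k^2\beta_k)\big)d\theta\le k^{-2}$. So if eventually $\theta\in B_k$, then eventually
\eqn{\label{eq:box}
\ln\frac{p^{n_k}_\theta}{m^{n_k}}\ge\ln\frac1{\beta_k}-2\ln k .
}
In (a) and (b) block $k$ uses an integer $K$ with $\ln K\ge k^3(n_{k-1}+1)$ and a function $\psi$ on $[0,1]$. For each $i\le d$ it contains $T$ observations with mean $\psi(\theta_i)$.
In both cases $|\psi|_s$ is bounded independently of $k$, so $L_{n,s}=O(n)$, and $\ln n_k\sim2s\ln K$. By Theorem \ref{thm:main} the two upper limits are at most $\frac d{2s}$, so only lower bounds are needed.

(a) Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let
\eq{
\eta\defined\frac1{k^2K},\qquad\psi(x)\defined\eta^s\sum_{j=0}^{K-1}\chi\Big(\frac{x-j/K}\eta\Big),\qquad T\defined k^2\eta^{-2s}.
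}
Outside a set of measure $k^{-2}$ we have $\psi'(x)=0$ and $\psi(x)=\eta^s\lceil Kx\rceil$. Eventually every $\theta_i$ lies outside this set, so $J_n(\theta)$ is bounded.
By Chebyshev's inequality each of the $d$ sample means is within less than $\eta^s/2$ of $\psi(\theta_i)$, except with probability at most $4k^{-2}$. Rounding them thus gives a box of volume $K^{-d}$ that eventually contains $\theta$.
By (\ref{eq:box}) the redundancy at time $n_k$ is at least $(d-o(1))\ln K$.

(b) Let $\psi(x)\defined K^{-s}\sin(2\pi Kx)$ and $T\defined K^{2s}$. Eventually $|\cos(2\pi K\theta_i)|\ge k^{-2}$ for all $i$. Then $J_{n_k}(\theta)\ge K^2k^{-4}I$ and $G_{n_k}(\theta)\ge(d-o(1))\ln K$.
On the other hand the relative entropy between any two sources at time $n_k$ is at most $2n_{k-1}+2d$, and by convexity so is $D_{n_k}$.
The positive part of the redundancy has expectation at most $D_{n_k}+1$. By Markov's inequality the redundancy at time $n_k$ is eventually at most $k^2(2n_{k-1}+2d+1)=o(\ln K)$.

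(c) In block $k$ let $g\defined2^k$ and define the odd polynomial
\eq{
\Pi(x)\defined\int_0^x(1-v^2)^{g^4}dv\Big/\int_0^1(1-v^2)^{g^4}dv .
}
The denominator is at least $1/(g^4+1)$ and $\Pi$ is concave on $[0,1]$. Hence
\eqn{\label{eq:flat}
\Pi(x)\ge g^{-3/2}\quad\text{and}\quad0\le\Pi'(x)\le(g^4+1)e^{-g}\qquad\text{for }g^{-3/2}\le x\le1 .
}
Let $A$ be the least integer that bounds $|\Pi|$ on the complex disc of radius $2^{g+1}$ about $0$. Then $\ln A=O(g^5)$.
The block starts from the interval $[0,1]$ and halves it in each of $g$ rounds. If the current interval is $[z-h,z+h]$, then the round consists of $A^2g^5$ observations with mean
\eq{
\psi(\theta)\defined\frac1A\,\Pi\Big(\frac{\theta-z}h\Big),
}
and the right half is kept exactly when their sum is positive. Thus $\ln n_k=O(g^5)$. Since $h\ge2^{-g}$, we have $|\psi|\le1$ at all complex points within distance $1$ of $[0,1]$.
There $u_t$ is holomorphic with $\|u_t\|^2=\exp((\operatorname{Im}\psi)^2/2)\le2$. By Cauchy's estimates the class is analytic.

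Call $\theta$ good for the block if $|\theta-z|\ge g^{-3/2}h$ in every round of an error-free search. The other parameters have measure at most $g^{-1/2}$, so eventually $\theta$ is good.
Suppose $\theta$ is good and the search has been correct so far. By (\ref{eq:flat}) and Chebyshev's inequality the next round errs with probability at most $g^{-2}$.
So eventually the whole search is correct. Then by (\ref{eq:flat}) the block adds at most $g^6\,4^g(g^4+1)^2e^{-2g}$ to $J_n(\theta)$, which is summable over $k$.
The final interval has length $2^{-g}$, so by (\ref{eq:box}) the redundancy at time $n_k$ is eventually at least $g\ln2-2\ln k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For smooth classes the price of not knowing the parameter is $\frac12\ln\det(I+J_n(\theta))$ up to $o(\ln n)$, however the source depends on its past.
Bayes pays this price at almost every parameter, no predictor pays less outside a null set, and one predictor never pays more.
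This extends the leading terms in the theorems of Clarke and Barron and of Rissanen to adaptive, non-identifiable and non-convex models. With $s$ derivatives the sharp error is $\frac d{2s}\ln n$.

The results have limits. They do not recover the constant terms that \cite{BC90,LH14} obtain under stronger assumptions, our constants grow quickly with $d$, and we make no claim that the predictor of Theorem \ref{thm:upper} is efficient.
For analytic classes the worst error is a power of $\ln n$ with exponent between $\frac15$ and $\frac{d+1}{d+2}$, and the true exponent remains open.

\appendix

\section{Technical Results}

We quote two standard facts from real algebraic geometry. The first is the bound on the size of a cylindrical algebraic decomposition.

\begin{lemma}[{\cite[Chapters 5 and 11]{BPR06} and \cite[Chapter 7]{Dri98}}]\label{lem:cad}
Suppose a set is defined by a prenex first-order formula over $\R$ with at most $k$ variables, free or quantified, and at most $k$ real polynomials, each of degree at most $D\ge1$.
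Then the set is semi-algebraic and has at most $(2D)^{C(k)}$ connected components, whatever the coefficients.
Moreover, a semi-algebraic map on $A\subseteq\R^i$ is continuously differentiable on an open subset of $\R^i$ that is contained in $A$ and omits only a null subset of $A$.
\end{lemma}

We call a set \emph{simple} if it has such a definition with $k\le c$ and $D\le cs$. A simple set therefore has at most $(2s)^c$ components.
A map is simple if the graph of each of its coordinates is simple. For example $\dist_U(\cdot,z)^2$ and $\rho_V^2$ are polynomials in $d$ variables of degree at most $2ds$, so the set $S$ in Lemma \ref{lem:key} is simple.
The lexicographic minimum used there needs only $d$ further quantified variables. The next lemma is a standard area bound (see \cite{YC04}), which we prove in order to exhibit the dependence on $s$.

\begin{lemma}\label{lem:area}
Let $1\le i\le d$ and $N\le(2s)^d$, and let $\Psi:A\to\R^N$ be a simple map on $A\subseteq\R^i$ whose image lies in a ball of radius $r$. Then $\int_A\Jac\Psi\,dx\le(2s)^cr^i$.
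\end{lemma}

\begin{proof}
By the Cauchy--Binet formula $\Jac\Psi\le\sum_{|K|=i}|\det(\pi_K\Psi)'|$. Fix $K$ and consider the open set on which $\Psi$ is continuously differentiable and $(\pi_K\Psi)'$ is invertible.
Each of its points is isolated in its fibre under $\pi_K\Psi$, and so is a component of that fibre. The fibres are simple, so each contains at most $(2s)^c$ such points.
The image of $\pi_K\Psi$ has volume at most $(2r)^i$. The change of variables formula now gives $\int_A|\det(\pi_K\Psi)'|\,dx\le(2s)^c(2r)^i$. There are at most $N^d$ sets $K$.
\end{proof}

The last lemma gives a predictor for models whose square-root densities are affine in a parameter from a separable real Hilbert space $\mathcal H$, which we identify with $\ell^2$.
Shifting a Gaussian prior to the comparator is the method of \cite{KN04}, and mixing over a model larger than the given one is an idea of \cite{TB24}.
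We take the Gaussian to be complex, which removes any need for a lower bound on the densities.

Let $Z=(Z_1,Z_2,\ldots)$ be independent complex normal variables with density $e^{-|z|^2}/\pi$. For $g\in\mathcal H$ the series $Z(g)\defined\sum_iZ_ig_i$ converges almost surely, and we set $Z(g)\defined0$ when it does not.

\begin{lemma}\label{lem:gauss}
For $t$ in a finite set let $v_t$ be a real function with $\|v_t\|=1$, and let $g_t:\Omega\to\mathcal H$ be measurable with $\|g_t\|^2\defined\int|g_t|^2d\nu<\infty$. Define the random densities
\eq{
q_{t,Z}(a)\defined\frac{|v_t(a)+Z(g_t(a))|^2}{\|v_t+Z(g_t)\|^2},
}
with $q_{t,Z}\defined v_t^2$ if the denominator is zero or infinite. Suppose $h\in\mathcal H$ is such that every $u_t\defined v_t+\ip{h,g_t}$ has $\|u_t\|=1$. Then for all $a_t\in\Omega$,
\eq{
\E\prod_tq_{t,Z}(a_t)\ge\exp\Big(-|h|^2-\sum_t\|g_t\|^2\Big)\prod_tu_t(a_t)^2 .
}
\end{lemma}

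\begin{proof}
We may assume that $u_t(a_t)\ne0$ for all $t$. By the Cameron--Martin formula and Jensen's inequality,
\eq{
\ln\E\prod_tq_{t,Z}(a_t)=\ln\E\Big[e^{-2\operatorname{Re}Z(h)-|h|^2}\prod_tq_{t,Z+h}(a_t)\Big]\ge-|h|^2+\sum_t\E\ln q_{t,Z+h}(a_t).
}
The denominator of $q_{t,Z+h}$ is $\|u_t+Z(g_t)\|^2$. It is almost surely non-zero, because the events $\|e^{\mathrm i\phi}u_t+Z(g_t)\|=0$ for $\phi\in[0,2\pi)$ are disjoint and equally likely.
Its mean is $1+\|g_t\|^2$, so its expected logarithm is at most $\|g_t\|^2$.
The numerator is $|u_t(a_t)+\zeta|^2$, where the law of $\zeta=Z(g_t(a_t))$ is invariant under rotations. By Jensen's formula
\eq{
\frac1{2\pi}\int_0^{2\pi}\ln|u+e^{\mathrm i\phi}\zeta|\,d\phi=\ln\max\set{|u|,|\zeta|}\ge\ln|u| ,
}
so the expected logarithm of the numerator is at least $\ln u_t(a_t)^2$. Hence $\E\ln q_{t,Z+h}(a_t)\ge\ln u_t(a_t)^2-\|g_t\|^2$, and summing over $t$ completes the proof.
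\end{proof}

\end{document}
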